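# CLOSED VECTOR FUNCTIONS, SEMICONTINUITY AND REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tinh and Kim proved that a closed function from a subset of $\mathbb R^n$ to $\mathbb R^m$ is lower semicontinuous wherever it is upper semicontinuous, when the order cone is closed, convex, pointed and solid. We determine how far this extends when $\mathbb R^m$ is replaced by a real Banach space $Y$ of dimension at least two. It holds for all such cones only if $Y$ is finite dimensional. It holds for all those with a bounded base if and only if $Y$ is reflexive, and for all those with a bounded centrally symmetric base if and only if $Y$ does not contain $\ell_1$. In every nonreflexive space there are counterexamples whose bases are arbitrarily close to symmetric. We also show that three results of Tinh and Kim on closed convex functions, concerning continuity, recession maps and optimal solutions, hold for all closed normal solid cones if and only if $Y$ does not contain $c_0$.

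*2020 Mathematics Subject Classification.* 46B10, 46B40, 52A41, 90C29.

*Key words and phrases.* Closed vector function, semicontinuity, bounded base, reflexivity, recession map.

## 1. Introduction

A vector function with closed epigraph need not be lower semicontinuous with respect to the order cone ([9], [1]). Tinh and Kim ([11], Proposition 3.1) found that in $\mathbb R^m$ upper semicontinuity repairs this defect. They used this to extend the theorem of Gale, Klee and Rockafellar ([5]) to closed convex vector functions, and went on to study recession maps and optimal solutions. Their argument rests on compact sections of the cone, which a cone with interior cannot have in infinite dimensions. For Banach spaces, normality of the cone is known to be the exact condition for convex functions to have the usual interior continuity properties ([3]). We know of no earlier result on the range of validity of the implication of Tinh and Kim.

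Here we find that range. Say that a closed convex pointed cone in a Banach space $Y$ has *property* (P) if that implication holds for it. Our main results are the following, where $\dim Y\ge2$.

| All cones of this class have (P) | if and only if |
|---|---|
| solid cones | $\dim Y<\infty$ |
| cones with a bounded base | $\dim Y<\infty$ |
| solid cones with a bounded base | $Y$ is reflexive |
| solid cones with a bounded base of asymmetry at most $\lambda$, for any fixed $\lambda>1$ | $Y$ is reflexive |
| solid cones with a bounded symmetric base | $Y$ does not contain $\ell_1$ |

Thus the threshold jumps as soon as any asymmetry is allowed. The counterexamples come from gauges with distortion $O(\lambda/(\lambda-1))$, and a lower bound shows that this order is optimal on $c_0$. We also decide (P) for individual normal solid cones in separable spaces and in reflexive spaces. For closed convex functions and normal solid cones, the obstruction turns out to be $c_0$.

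The closest earlier work is in renorming theory. Godefroy ([6]) characterized the spaces containing $\ell_1$ by octahedral norms. Kadets, Shepelska and Werner ([7]) showed that these are exactly the spaces having an equivalent norm and a sequence with $\|x+x_k\|\to\|x\|+1$ for all $x$. The last row of the table is deduced from their theorem, and we borrow from them the device of adding the distance to a subspace. Our Proposition 4.5 shows that, with an almost symmetric gauge in place of a norm, such a sequence exists in every nonreflexive space. Other characterizations of reflexivity by cones, based on weak compactness and basic sequences, can be found in ([4]).

Section 2 collects definitions and known facts. Section 3 treats a single cone. Section 4 proves the characterizations in the table and the lower bound. Section 5 concerns convex functions, their recession maps and their optimal solutions.

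## 2. Preliminaries

Throughout, $Y$ is a real Banach space with $\dim Y\ge 2$, and *cone* means closed convex pointed cone. A space *contains* another if it has a subspace isomorphic to it.

For a cone $C\subset Y$ we write $y\preceq z$ if $z-y\in C$, and we put $C'=\{\varphi\in Y^*:\varphi\ge0\text{ on }C\}$. By separation, $y\in C$ if and only if $\varphi(y)\ge0$ for all $\varphi\in C'$. The cone $C$

- is *solid* if $\operatorname{int}C\ne\emptyset$;
- is *normal* if there is $N$ such that $0\preceq y\preceq z$ implies $\|y\|\le N\|z\|$;
- *has a bounded base* if some $\varphi\in Y^*$ satisfies $\varphi(c)\ge\|c\|$ for all $c\in C$.

A cone with a bounded base is normal.

A *gauge* on a Banach space $X$ is a sublinear function $p$ with $\delta\|x\|\le p(x)\le M\|x\|$ for some $\delta,M>0$. It defines a solid cone with a bounded base,
$$C_p=\{(t,x)\in\mathbb R\times X:\ p(x)\le t\}.$$
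We give $\mathbb R\times X$ the norm $|t|+\|x\|$. For $\lambda\ge1$, a cone in $Y$ is *$\lambda$-symmetric* if an isomorphism of $Y$ onto some $\mathbb R\times X$ carries it onto a cone $C_p$ with $p(-x)\le\lambda p(x)$ for all $x$. This is the meaning of "asymmetry at most $\lambda$" in the table. For $\lambda=1$ the gauge is a norm, and we call the cone *symmetric*.

Let $D\subset\mathbb R^n$ be nonempty and let $f:D\to Y$. The function $f$ is *closed* (resp., *convex*) if
$$\operatorname{epi}f=\{(x,y)\in D\times Y:\ f(x)\preceq y\}$$
is closed (resp., convex) in $\mathbb R^n\times Y$. Let $x_0\in S\subset D$. Then $f$ is *lower* (resp., *upper*) *semicontinuous relative to $S$ at $x_0$* if, as $x\to x_0$ in $S$,
$$\operatorname{dist}(f(x)-f(x_0),C)\to0\qquad(\text{resp., }\operatorname{dist}(f(x_0)-f(x),C)\to0).$$
These are the definitions of ([11]), written with distances. When $C$ is normal, the two properties together are equivalent to continuity.

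**Definition 2.1.** A cone $C$ has *property* (P) if, for all $n$ and all $x_0\in S\subset D\subset\mathbb R^n$, every closed function $f:D\to Y$ that is upper semicontinuous relative to $S$ at $x_0$ is lower semicontinuous relative to $S$ at $x_0$.

None of these notions changes under an equivalent renorming. We shall use the following known results.

**Lemma 2.2.** *Let $X$ be a Banach space.*

1) ([8], [12]) *A weakly compact convex subset of $X$ is the closed convex hull of its strongly exposed points.*

2) ([2], Theorem 1.5.6) *A bounded closed convex subset of $X\setminus\{0\}$ that is not weakly compact contains a basic sequence.*

3) (Bessaga–Pełczyński; [2], Theorem 2.4.11) *If $X$ does not contain $c_0$, then every series in $X$ whose finite subsums form a bounded set converges.*

4) ([7], Theorem 4.3 and the paragraph preceding it) *$X$ contains $\ell_1$ if and only if there are an equivalent norm $|\cdot|$ and a sequence $(x_k)$ in its unit ball with $|x+x_k|\to|x|+1$ for every $x\in X$.*

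## 3. Continuity

We first reduce (P) to a statement about sequences.

**Definition 3.1.** A sequence $(c_k)\subset C$ is *negligible* if
$$\liminf_k\operatorname{dist}(z+c_k,C)>0\qquad\text{for every }z\notin C .$$

Adding an element of $C$ does not increase the distance to $C$, and this distance is positively homogeneous. Hence negligibility passes to subsequences, and to $(\theta_kc_k)$ for every bounded sequence $\theta_k\ge0$.

**Proposition 3.2.** *A cone $C$ has* (P) *if and only if $\operatorname{dist}(-c_k,C)\to0$ for every negligible sequence $(c_k)$. A normal cone has* (P) *if and only if it contains no negligible sequence of unit vectors.*

*If* (P) *fails, there is a closed function $f:\mathbb R\to Y$ that is upper semicontinuous everywhere, of class $C^\infty$ off $0$, and not lower semicontinuous at $0$.*

*Proof.* Suppose that (P) fails for $f,S,x_0$. There are $\varepsilon>0$ and $x_k\to x_0$ in $S$ with $\operatorname{dist}(f(x_k)-f(x_0),C)\ge\varepsilon$. By upper semicontinuity,
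$$f(x_k)-f(x_0)=r_k-c_k,\qquad r_k\to0,\quad c_k\in C .$$
So $\operatorname{dist}(-c_k,C)$ does not tend to $0$. Assume that $z+c_k+s_k\in C$ along a subsequence, with $s_k\to0$. Along it, $(x_k,f(x_0)+z+r_k+s_k)\in\operatorname{epi}f$, and closedness gives $z\in C$. Thus $(c_k)$ is negligible.

Conversely, let $(c_k)$ be negligible and suppose that $\operatorname{dist}(-c_k,C)$ does not tend to $0$. Choose smooth functions $\beta_k:\mathbb R\to[0,1]$ with compact support in $(\frac1{k+1},\frac1k)$ that attain the value $1$. Put
$$f(t)=-\sum_k\beta_k(t)c_k .$$
This function is smooth off $0$. It is upper semicontinuous at $0$ because $f\preceq0=f(0)$, and it is not lower semicontinuous there.

For closedness it suffices to consider $(t_j,y_j)\to(0,y)$ in $\operatorname{epi}f$. If $f(t_j)=0$ infinitely often, then $y\in C$. Otherwise $y_j+c_{k_j}\in C$ for large $j$, with $k_j\to\infty$, and negligibility again gives $y\in C$. So $f$ is closed.

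Finally, if $C$ is normal, then $\operatorname{dist}(-c,C)\le\|c\|\le N\operatorname{dist}(-c,C)$ for $c\in C$. Passing to a subsequence and normalizing gives the second assertion. □

**Lemma 3.3.** *Suppose that $C=\{y:\varphi(y)\ge0\text{ for all }\varphi\in A\}$, where $A\subset Y^*$. If $(c_k)\subset C$ and $\varphi(c_k)\to0$ for each $\varphi\in A$, then $(c_k)$ is negligible.*

*Proof.* Given $z\notin C$, choose $\varphi\in A$ with $\varphi(z)<0$. Then $\|\varphi\|\operatorname{dist}(z+c_k,C)\ge-\varphi(z+c_k)\to-\varphi(z)>0$. □

**Theorem 3.4.** *Let $Y$ be separable and let $C$ be a normal solid cone. Then $C$ has* (P) *if and only if there are $z_1,\dots,z_r\notin C$ such that every unit vector $c\in C$ satisfies $z_i+c\in C$ for some $i$. In this case $C$ has a bounded base.*

*Proof.* Such points $z_i$ exclude a negligible sequence of unit vectors, so they imply (P). Choosing $\varphi_i\in C'$ with $\varphi_i(z_i)=-1$, we also get $\sum_i\varphi_i(c)\ge1$ for every unit vector $c\in C$. Hence $C$ has a bounded base.

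Suppose that no such finite family exists. Let $(z_i)$ be dense in $Y\setminus C$, and choose unit vectors $c_k\in C$ with $z_i+c_k\notin C$ for $i\le k$. Let $z\notin C$. The set $(z+\operatorname{int}C)\setminus C$ is open and nonempty, so it contains some $z_i$. Take $\rho>0$ such that the ball of radius $\rho$ about $z_i-z$ lies in $C$. If $\operatorname{dist}(z+c_k,C)<\rho$, then $z_i+c_k\in C$, which is impossible for $k\ge i$. So $(c_k)$ is negligible and (P) fails. □

**Theorem 3.5.** *Let $Y$ be reflexive and let $C$ be a normal solid cone. Then $C$ has* (P) *if and only if it has a bounded base.*

*Proof.* $\Rightarrow$: Let $W$ be the weak closure of the set of unit vectors of $C$. It is a weakly compact subset of $C$. If $0\in W$, the Eberlein–Šmulian theorem gives a weakly null sequence of unit vectors in $C$. That sequence is negligible by Lemma 3.3 with $A=C'$, contrary to (P).

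So $0\notin W$. Since $C$ is pointed, each $w\in W$ has $\varphi(w)>0$ for some $\varphi\in C'$. By compactness, a finite sum of these functionals has a positive minimum on $W$. Thus $C$ has a bounded base.

$\Leftarrow$: Fix $e\in\operatorname{int}C$ and put $K=\{\varphi\in C':\varphi(e)=1\}$. This set is bounded, closed and convex, hence weakly compact. Moreover,
$$C=\{y:\varphi(y)\ge0\text{ for all }\varphi\in K\}.$$

Suppose that $(c_k)$ is a negligible sequence of unit vectors. We may assume that it converges weakly to some $c\in C$. The bounded base gives $c\neq0$, so some element of $K$ is positive at $c$. By Lemma 2.2(1), some strongly exposed point $\psi$ of $K$ has $\psi(c)>0$. Put $\eta=\psi(c)/3$.

Since $Y^{**}=Y$, there are $y\in Y$ and $\alpha<\psi(y)$ such that the slice
$$U=\{\varphi\in K:\varphi(y)>\alpha\}$$
has diameter at most $\eta$. For large $k$ we have $\psi(c_k)\ge2\eta$, and hence $\varphi(c_k)\ge\eta$ for all $\varphi\in U$.

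Let $z=\tau(\alpha e-y)$, with $\tau>0$ so small that $\varphi(z)\ge-\eta$ on $K$. Then $\psi(z)<0$, so $z\notin C$. For large $k$ we have $\varphi(z+c_k)\ge0$ on $U$. The same holds on $K\setminus U$, where both terms are nonnegative. Thus $z+c_k\in C$ for large $k$, a contradiction. □

**Example 3.6.** In $\mathbb R\times\ell_2$ the Lorentz cone $\{(t,x):\|x\|\le t\}$ has (P). The larger cone $\{(t,x):\|x^-\|\le t\}$, where $x^-$ is the negative part of $x$, is also normal and solid. It fails (P), since it contains the weakly null unit vectors $(0,e_k)$.

## 4. Characterizations

The next three theorems give the table of the introduction.

**Theorem 4.1.** *The following are equivalent.*

i) *$Y$ is finite dimensional.*

ii) *Every solid cone in $Y$ has* (P).

iii) *Every cone in $Y$ with a bounded base has* (P).

**Theorem 4.2.** *Fix $\lambda>1$. The following are equivalent.*

i) *$Y$ is reflexive.*

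ii) *Every solid cone in $Y$ with a bounded base has* (P).

iii) *Every $\lambda$-symmetric cone in $Y$ has* (P).

**Theorem 4.3.** *Every symmetric cone in $Y$ has* (P) *if and only if $Y$ does not contain $\ell_1$.*

The proofs of Theorems 4.2 and 4.3 depend on a lemma and on our main construction.

**Lemma 4.4.** *Let $p$ be a gauge on $X$. Then $C_p$ fails* (P) *if and only if there is a sequence $(x_k)\subset X$ such that*
$$p(x_k)\le1\ \text{ for all }k,\qquad \lim_k p(x+x_k)=p(x)+1\ \text{ for all }x\in X.\tag{4.1}$$

*Proof.* The function $(t,x)\mapsto p(x)-t$ is Lipschitz and is nonpositive on $C_p$. Assume (4.1), and let $(t,x)\notin C_p$. Then
$$p(x+x_k)-(t+1)\to p(x)-t>0 .$$
So the sequence $(1,x_k)$ is negligible. Its norms are at least $1$, and (P) fails by Proposition 3.2.

Conversely, let $(t_k,y_k)$ be a negligible sequence of unit vectors. The numbers $t_k$ are bounded away from $0$, so $(1,x_k)$ is negligible, where $x_k=y_k/t_k$. If $t<p(x)$, it follows that $p(x+x_k)>t+1$ for large $k$. Together with $p(x+x_k)\le p(x)+1$, this gives (4.1). □

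**Proposition 4.5.** *Let $X$ be a nonreflexive Banach space. There is a constant $M_X$ such that, for every $\lambda>1$, some gauge $p$ on $X$ admits a sequence satisfying* (4.1) *and obeys*
$$\|x\|\le p(x)\le M_X\frac{\lambda}{\lambda-1}\|x\|,\qquad p(-x)\le\lambda p(x)\qquad(x\in X).$$

*Proof.* Take $s\in X^*$ with $\|s\|=1$. The set $\{x:s(x)=1,\ \|x\|\le2\}$ contains a translate of a ball of the nonreflexive space $\ker s$, so it is not weakly compact. By Lemma 2.2(2) it contains a basic sequence $(x_k)$. Let $E$ be the closed span of this sequence, let $P_m:E\to E$ be the partial sum projections, and put $H=\sup_m\|I-P_m\|\ge1$.

*Claim.* Let $g\in X^*$, $x\in X$ and $\varepsilon>0$. For all large $m$ there is $h\in X^*$ with
$$\|h\|\le2H\|g\|,\qquad h(x)\ge-\varepsilon,\qquad h(x_k)=\begin{cases}0,&k\le m,\\ g(x_k),&k>m.\end{cases}$$

To see this, let $g_m\in X^*$ be a norm preserving extension of $g\circ(I-P_m)\in E^*$. Then $\|g_m\|\le H\|g\|$, and $g_m\to0$ pointwise on $E$. Hence
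$$\liminf_m g_m(x)\ge-H\|g\|\operatorname{dist}(x,E).$$
By the Hahn–Banach theorem there is $u\in X^*$, vanishing on $E$, with $\|u\|\le H\|g\|$ and $u(x)=H\|g\|\operatorname{dist}(x,E)$. For large $m$, the functional $h=g_m+u$ has the required properties.

Now put $R=4H\lambda/(\lambda-1)$, so that $R/\lambda+4H=R$. Define
$$A=\{a\in X^*:\ \|a\|\le R,\ \ |a(x_k)|\le1\text{ for all }k,\ \ a(x_k)=1\text{ for all large }k\},$$
and let $q(x)=\sup_{a\in A}a(x)$. Since $s\in A$, the function $q$ is sublinear, $q(x)\le R\|x\|$, and $q(x_k)=1$. Fix $x\in X$ and $\varepsilon>0$.

*Lower bound.* Choose $g$ with $\|g\|\le\frac12$ and $g(x)=\frac12\|x\|$. Then $|g(x_k)|\le1$ for all $k$. Apply the claim to $s-g$, and put $a=g+h$. We have $a(x_k)=g(x_k)$ for $k\le m$ and $a(x_k)=1$ for $k>m$. Also $\|a\|\le\frac12+3H\le R$. So $a\in A$, and $q(x)\ge\frac12\|x\|-\varepsilon$. Therefore $q(x)\ge\frac12\|x\|$.

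*Almost symmetry.* Let $a\in A$. Apply the claim to $(1+1/\lambda)s$, with $m$ so large that $a(x_k)=1$ for $k>m$. Put $b=h-a/\lambda$. Then $b(x_k)=-a(x_k)/\lambda$ for $k\le m$ and $b(x_k)=1$ for $k>m$. Also $\|b\|\le4H+R/\lambda=R$. So $b\in A$, and
$$q(x)\ge b(x)\ge a(-x)/\lambda-\varepsilon .$$
Taking the supremum over $a$ and letting $\varepsilon\to0$ gives $q(-x)\le\lambda q(x)$.

*The limit.* For each $a\in A$ we have $q(x+x_k)\ge a(x)+1$ for large $k$. On the other hand, $q(x+x_k)\le q(x)+1$. Thus $q(x+x_k)\to q(x)+1$.

The gauge $p=2q$ and the sequence $(x_k/2)$ satisfy the proposition with $M_X=8H$. □

*Proof of Theorem 4.2.* Theorem 3.5 gives i) $\Rightarrow$ ii), and ii) $\Rightarrow$ iii) is immediate. If $Y$ is not reflexive, identify it with $\mathbb R\times X$ for a closed hyperplane $X$. Then $X$ is not reflexive. Proposition 4.5 and Lemma 4.4 give a $\lambda$-symmetric cone without (P). □

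*Proof of Theorem 4.3.* A closed hyperplane of $Y$ contains $\ell_1$ exactly when $Y$ does. Apply Lemma 4.4 to the equivalent norms on such hyperplanes, and use Lemma 2.2(4). □

*Proof of Theorem 4.1.* In finite dimensions every cone is normal, and a sequence of unit vectors of $C$ has a cluster point $c$. The point $z=-c\notin C$ shows that the sequence is not negligible. So i) implies ii) and iii).

Now let $Y=\mathbb R\times X$ with $X$ infinite dimensional. Take a normalized basic sequence $(x_k)$ in $X$, with closed span $E$. Extend its coefficient functionals to a bounded sequence $(x_j^*)\subset X^*$, and put $d(x)=\operatorname{dist}(x,E)$.

To refute ii), let
$$C_1=\{(t,x):\ t\ge d(x)\ \text{ and }\ t+x_j^*(x)\ge d(x)\text{ for all }j\}.$$
This set is closed and convex, and $(1,0)$ is an interior point. If $\pm(t,x)\in C_1$, then $t=0$, $x\in E$ and all coefficients of $x$ vanish. So $C_1$ is a solid cone.

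It is determined, in the sense of Lemma 3.3, by the functionals $t+u(x)$ and $t+x_j^*(x)+u(x)$, where $u$ vanishes on $E$ and $\|u\|\le1$. Each of them vanishes at $c_k=(0,x_k)\in C_1$ for large $k$, so $(c_k)$ is negligible. The uniformly bounded functionals $t+x_k^*(x)$ belong to $C_1'$ and take the value $-1$ at $-c_k$. Hence $\operatorname{dist}(-c_k,C_1)$ stays away from $0$, and (P) fails.

To refute iii), let
$$C_2=\Big\{(t,x):\ x\in E,\ \sum_j|x_j^*(x)|\le t\Big\}.$$
This is a cone on which $\|x\|\le t$, so it has a bounded base. We show that the sequence $c_k=(1,x_k)$ is negligible. Let $z=(t,x)\notin C_2$. If $x\notin E$, then $\operatorname{dist}(z+c_k,C_2)\ge d(x)>0$. If $x\in E$, choose $m$ and signs $\sigma_j$ with $\sum_{j\le m}\sigma_jx_j^*(x)>t$. For $k>m$ the functionals
$$\varphi_k(r,y)=r-\sum_{j\le m}\sigma_jx_j^*(y)-x_k^*(y)$$
are uniformly bounded, belong to $C_2'$, and satisfy $\varphi_k(c_k)=0$. Since $x_k^*(x)\to0$, the numbers $\varphi_k(z)$ have a negative limit. So $(c_k)$ is negligible. Its norms equal $2$, and (P) fails. □

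The factor $\lambda/(\lambda-1)$ in Proposition 4.5 cannot be improved in general.

**Proposition 4.6.** *Let $\lambda>1$, and let $p$ be a gauge on $c_0$ with $\|x\|\le p(x)\le M\|x\|$ and $p(-x)\le\lambda p(x)$. If $C_p$ fails* (P), *then*
$$M\ge\frac{\lambda}{2(\lambda-1)}.$$

*Proof.* Take $(x_k)$ as in (4.1). Then $\|x_k\|\le1$, and we may assume that $(x_k)$ converges coordinatewise to some $w\in\ell_\infty$ with $\|w\|\le1$.

Fix $r\in\mathbb N$ and $0<\varepsilon<1$. Put $y_0=0$ and $m_0=0$. For $i=1,\dots,r$, choose $k_i$ so large that $y_i=x_{k_i}-y_{i-1}$ satisfies
$$p(y_i)\ge p(-y_{i-1})+1-\varepsilon\ge\lambda^{-1}p(y_{i-1})+1-\varepsilon,$$
and that $|x_{k_i}(j)-w(j)|\le\varepsilon/r$ for $j\le m_{i-1}$. Then choose $m_i>m_{i-1}$ with $|x_{k_i}(j)|\le\varepsilon/r$ for $j>m_i$. By induction,
$$p(y_r)\ge(1-\varepsilon)\sum_{i=0}^{r-1}\lambda^{-i}.$$

The vector $y_r$ is an alternating sum of the $x_{k_i}$. Consider a coordinate $j$ with $m_{l-1}<j\le m_l$. There, the terms with $i<l$ have modulus at most $\varepsilon/r$, and the term with $i=l$ has modulus at most $1$. The terms with $i>l$ are within $\varepsilon/r$ of $\pm w(j)$, with alternating signs. For $j>m_r$ all terms have modulus at most $\varepsilon/r$. Hence $\|y_r\|\le2+\varepsilon$, and $p(y_r)\le(2+\varepsilon)M$. Let $\varepsilon\to0$ and then $r\to\infty$. □

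**Example 4.7.** Let $X=c_0$ and $\lambda>1$, and take $p$ from Proposition 4.5. Put $|x|=\max\{p(x),p(-x)\}$. Then
$$\{(t,x):|x|\le t\}\ \subset\ C_p\ \subset\ \{(t,x):|x|\le\lambda t\}.$$
Both outer cones have (P) by Theorem 4.3, while $C_p$ does not. By contrast, in $\mathbb R\times\ell_1$ even the cone $\{(t,x):\|x\|_1\le t\}$ fails (P), since the unit vector basis satisfies (4.1).

## 5. Recession maps and optimal solutions

We use the following definitions from ([11]). For a convex function $f:D\to Y$ and $x\in\mathbb R^n$, put
$$S_x=\{u:(x,u)\in(\operatorname{epi}f)_\infty\},\qquad f_\infty(x)=\operatorname{Min}S_x,$$
$$\operatorname{Rec}(f)=\{x:f_\infty(x)\cap(-C)\ne\emptyset\}.$$
Here $A_\infty$ is the recession cone of a convex set $A$, and $\operatorname{Min}$ denotes the set of minimal elements. An *optimal solution* is a point $x\in D$ with $f(x)\in\operatorname{Min}f(D)$. A set is *locally simplicial* if near each of its points it coincides with a finite union of simplices contained in it ([10]).

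A closed convex set recedes in a direction as soon as it contains one ray with that direction. So, for closed convex $f$ and any $x_0\in D$,
$$u\in S_x\iff x_0+kx\in D\ \text{ and }\ \frac{f(x_0+kx)-f(x_0)}k\preceq u\ \text{ for all }k\ge1.\tag{5.1}$$

For $Y=\mathbb R^m$, statements ii), iii) and iv) below are contained in Theorem 3.6, Proposition 5.7 and Theorem 6.2 of ([11]).

**Theorem 5.1.** *Each of the statements* ii), iii), iv) *holds for all normal solid cones in $Y$ and all closed convex functions $f:D\subset\mathbb R^n\to Y$ if and only if* i) *holds.*

i) *$Y$ does not contain $c_0$.*

ii) *$f$ is continuous relative to every locally simplicial subset of $D$.*

iii) *$f_\infty(x)$ has at most one element for every $x$.*

iv) *If $\operatorname{Rec}(f)=\{0\}$, then $f$ has an optimal solution.*

*Under* i)*, solidity is not needed, and $f$ is lower semicontinuous on all of $D$. If* i) *fails, there are counterexamples with $n=1$.*

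The counterexamples come from the following lemma. We write $\mathbf 1=(1,1,\dots)$, and $c$ now denotes the space of convergent sequences.

**Lemma 5.2.** *Let $T:Y\to\ell_\infty$ be a bounded operator that maps a closed subspace $E$ isomorphically onto a subspace $G$ containing $\mathbf 1$. Put $d(y)=\operatorname{dist}(y,E)$. Then*
$$C=\{y:\ (Ty)_i\ge d(y)\text{ for all }i\}$$
*is a normal solid cone. If $D$ is a closed interval and $g:D\to G$ has continuous convex coordinates $g_i$, then $f=(T|_E)^{-1}\circ g$ is closed and convex.*

*Proof.* Since $d$ is a continuous seminorm, $C$ is closed, convex and stable under positive multiples. The point $(T|_E)^{-1}\mathbf 1$ is interior to it.

Let $\beta=\|(T|_E)^{-1}\|$. Approximating $y$ by elements of $E$ gives
$$\|y\|\le\beta\|Ty\|+(1+\beta\|T\|)\,d(y).$$
If $0\preceq y\preceq z$, then $0\le d(y)\le(Ty)_i\le(Tz)_i$ for all $i$. So $C$ is normal, and in particular pointed. Finally,
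$$\operatorname{epi}f=\{(t,y)\in D\times Y:\ (Ty)_i-d(y)\ge g_i(t)\text{ for all }i\},$$
and this set is closed and convex. □

*Proof of Theorem 5.1.* Assume i), and let $C$ be normal. We use the well-known fact that every increasing sequence $(y_k)$ with an upper bound $u$ converges. Indeed, the finite subsums of $\sum(y_{k+1}-y_k)$ lie between $0$ and $u-y_1$, so Lemma 2.2(3) applies. Since $C$ is closed, the limit is the least upper bound.

*Proof of* ii). Upper semicontinuity follows as in ([11]). Near $x_0$, a locally simplicial set is a finite union of simplices with vertex $x_0$. On one with vertices $x_0,v_1,\dots,v_r$ we have
$$f(x)-f(x_0)\preceq\sum_j\mu_j(x)\big(f(v_j)-f(x_0)\big),$$
where the barycentric coordinates $\mu_j(x)$ tend to $0$ as $x\to x_0$. In particular, $f$ is upper semicontinuous on the relative interior $\operatorname{ri}D$. Near a point $x_0\in\operatorname{ri}D$ we also have $f(x)-f(x_0)\succeq f(x_0)-f(2x_0-x)$. So $f$ is continuous on $\operatorname{ri}D$.

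Now let $x_0\in D$ be arbitrary, and fix $v\in\operatorname{ri}D$. For $0<t<1$ define
$$F_t(x)=\frac{f((1-t)x+tv)-tf(v)}{1-t}\qquad(x\in D).$$
Each $F_t$ is continuous on $D$, because $(1-t)x+tv\in\operatorname{ri}D$. By convexity, $F_t\preceq f$, and $F_t(x_0)$ increases as $t$ decreases. Hence $F_{1/k}(x_0)$ converges to some $l\preceq f(x_0)$.

It follows that $f((1-\frac1k)x_0+\frac1kv)\to l$. Closedness gives $f(x_0)\preceq l$, so $l=f(x_0)$. Therefore
$$\limsup_{x\to x_0}\operatorname{dist}(f(x)-f(x_0),C)\le\|F_{1/k}(x_0)-f(x_0)\|\longrightarrow0\qquad(k\to\infty).$$
Thus $f$ is lower semicontinuous on $D$, and ii) follows by normality.

*Proof of* iii). The quotients in (5.1) increase with $k$. So $S_x$ is either empty or equal to $l+C$, where $l$ is their limit. This proves iii). It also shows that $x\in\operatorname{Rec}(f)$ if and only if $0\in S_x$.

*Proof of* iv). The level sets $\{x\in D:f(x)\preceq a\}$ are closed and convex. An unbounded one would contain a ray with some direction $x\ne0$. This would give $0\in S_x$, contrary to $\operatorname{Rec}(f)=\{0\}$. So the level sets are compact.

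For a chain in $f(D)$, the corresponding level sets are nonempty and nested, so they have a common point. Its image is a lower bound of the chain in $f(D)$. Zorn's lemma now gives an optimal solution.

Assume now that $Y$ contains $c_0$. Let $G$ be $c$ or a closed hyperplane of $c$ containing $\mathbf 1$. Then $G$ is isomorphic to $c_0$, so some subspace $E\subset Y$ is isomorphic to $G$. Extending the isomorphism coordinatewise gives an operator $T$ as in Lemma 5.2. We apply that lemma three times.

*Failure of* ii). Take $G=c$, $D=[0,1]$ and $g_i(t)=-\min\{1,it\}$. Then $g(0)=0$ and $\|g(t)\|=1$ for $t>0$. So $f$ is discontinuous at $0$ relative to the segment $D$.

*Failure of* iii). Take $G=\{y\in c:\lim_iy_i=(y_1+y_2)/2\}$ and $D=\mathbb R$. Put $g_1=g_2=0$ and $g_i(t)=\max\{0,t-i\}$ for $i\ge3$. By (5.1),
$$S_1=\{u:\ Tu-d(u)\mathbf 1\ge(0,0,1,1,\dots)\},$$
where the inequality is coordinatewise. For $0\le\theta\le2$ let $u_\theta\in E$ satisfy $Tu_\theta=(\theta,2-\theta,1,1,\dots)$. Then $u_\theta\in S_1$.

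Suppose that $u\in S_1$ and $u\preceq u_\theta$. For $i\ge3$ we get $1+d(u)\le(Tu)_i\le1-d(u)$. Hence $u\in E$ and $(Tu)_i=1$ for $i\ge3$, so $(Tu)_1+(Tu)_2=2$. Since $(Tu)_1\le\theta$ and $(Tu)_2\le2-\theta$, we conclude that $u=u_\theta$. Thus $f_\infty(1)$ contains the whole segment $\{u_\theta:0\le\theta\le2\}$.

*Failure of* iv). Take $G=c$ and $b=(0,1,0,1,\dots)$. Choose $L\in\ell_\infty^*$ that vanishes on $c$ and has $L(b)=1$. Replace $T$ by the operator $y\mapsto Ty-L(Ty)b$. This leaves $T|_E$ unchanged and makes $L\circ T=0$. Put
$$D=[0,\infty),\qquad g_i(t)=-t+b_i\max\{0,t-i\}.$$
All coordinates are nonincreasing and the first is strictly decreasing. So $f$ has no optimal solution.

By (5.1), $S_1=\{u:Tu-d(u)\mathbf 1\ge b-\mathbf 1\}$. If the $i$-th inequality is strict at $u\in S_1$, we can subtract a small positive multiple of $(T|_E)^{-1}e_i\in C$ and remain in $S_1$. A minimal element would therefore satisfy
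$$Tu-d(u)\mathbf 1=b-\mathbf 1 .$$
Applying $L$ gives $0=1$. Hence $f_\infty(1)=\emptyset$, and by homogeneity $f_\infty(x)=\emptyset$ for all $x>0$. Also $S_x=\emptyset$ for $x<0$, and $f_\infty(0)=\{0\}$. Thus $\operatorname{Rec}(f)=\{0\}$. □

**Remark 5.3.** The last counterexample depends on defining $\operatorname{Rec}(f)$ through minimal elements. With the hypothesis "$0\notin S_x$ for all $x\ne0$" instead, the proof of iv) works in every ordered Banach space.

**Remark 5.4.** In ([11]), statement ii) is derived from property (P). Theorems 4.2 and 5.1 separate the two. In any nonreflexive space not containing $c_0$, statement ii) holds for every normal cone, although some solid cones with a bounded base fail (P).
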